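# On the Size of Symmetric Convex Systems That Characterize Calmness of the Argmin Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer showed that, under a constraint qualification, calmness of a level set system implies calmness of the argmin mapping, and that the converse fails for convex quadratic data. We ask how large a convex inequality system must be to restore the equivalence. We admit real-analytic systems, in any number of variables, that respect certain renumberings of the program and whose functions are sums of terms depending on few problem functions each. For every $\varepsilon>0$ and all large $q$, we give a class of convex programs on which such a system needs more than $2^{(1-\varepsilon)q}$ inequalities. These programs have a Slater point, $2q$ quadratic and polynomially many linear constraints, and $2^q$ extreme multipliers. The exponent is sharp, since $2^q$ times a polynomial number of inequalities suffice. No complexity hypothesis is used for these bounds.

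**Keywords** Calm multifunctions · Optimal set mapping · Convex quadratic constraints · Convex inequality systems · Symmetric lower bounds

**Mathematics Subject Classification** 49J53 · 90C25 · 90C31 · 68Q17

## 1 Introduction

This paper deals with convex programs under canonical perturbations, and with the attempt to read off calmness of their argmin mapping $\Psi$ from calmness of an inequality system. The natural candidate is the system $L$ formed by the constraints and a bound on the objective. Under the Slater CQ, Cánovas et al. [1] proved for linear semi-infinite programs that $\Psi$ is calm if and only if $L$ is calm. Klatte and Kummer [2] extended the if-direction to general parametric programs. They also showed that a single convex quadratic constraint can destroy the converse.

Their examples rule out $L$, but they leave open whether a better system would work. One might add Hessians, dual variables or lifted variables, and still keep the system convex and of moderate size. Our purpose is (a) to prove that a wide class of such repairs is exponentially large, and (b) to find the exponent.

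We call a rule that assigns a convex analytic system to each program a *test*, and we impose two restrictions. The test has to commute with a group of renumberings of variables and constraints. Moreover, its functions have to be sums of terms that depend on at most $d$ problem functions each. The system $L$ has both properties, with $d=1$.

Our programs contain $q$ pairs of copies of the parabolic constraint from [2, Example 3.2]. Suppose that a test is symmetric under swaps within these pairs, and that $d$ is at most a small multiple of $q$. We show that it cannot characterize calmness of $\Psi$ with $2^{(1-\varepsilon)q}$ inequalities, whereas $2^{q+O(\log q)}$ suffice. Thus, on the exponential scale, one inequality per extreme multiplier is needed. For tests that respect all renumberings of programs with $k$ quadratic constraints, we obtain, under the same kind of bound on $d$, the lower bound $1.75^k$ and the upper bound $2^k$ times a polynomial.

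The relation between $L$ and $\Psi$ has been carried over to Hölder and more general nonlinear calmness in [3, 4]. Systems indexed by KKT index sets serve to estimate calmness moduli in [5]. For stability conditions in terms of multipliers and Hessians see [6, 7], and for calmness of convex systems see [8, 9]. Computing Lipschitz constants of solution maps of quadratic programs is shown to be hard in [10]. We know of no earlier lower bound on the size of a system that characterizes calmness of $\Psi$.

The closest results come from combinatorial optimization. Lower bounds for symmetric linear programs go back to Yannakakis [11]. Atserias, Dawar and Ochremiak [12] proved bounds $2^{\Omega(n)}$ for linear programs that recognize satisfiability and are invariant under the full symmetric group. Exponential bounds without symmetry, for linear and semidefinite formulations with a fixed feasible region, were recently given in [13]. In our setting, the data may enter all coefficients, and calmness involves a rank condition besides linear feasibility. Compared with [12], our main theorem needs only an abelian group of symmetries and gives the sharp exponent. We borrow the use of two indistinguishable parity systems from Cai, Fürer and Immerman [14], and the consistent choice of signs on characters from Grigoriev [15] and Schoenebeck [16]. We carry out that choice on an arbitrary set of $2^{(1-\varepsilon)q}$ characters and show that it preserves calmness.

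Section 2 fixes the model and provides two calmness criteria. Section 3 contains the construction and the main lower bound, followed by two examples on the role of its assumptions. In Sect. 4, we prove the matching upper bound and treat fully symmetric and polynomial-time constructions. Section 5 concludes.

## 2 Notation and Preliminaries

We consider the programs

$$P(c,b):\quad g_0(x)+c'x\to\min_x\quad\text{s.t. } g_i(x)\le b_i,\ i=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$, the parameter $(c,b)$ is near $0$, and

$$g_i(x)=g_i(0)+a_i'x+\tfrac12x'Q_ix$$

with symmetric positive semidefinite $Q_i$. Throughout, $P(0,0)$ has a Slater point and the optimal solution $0$, and $g_0(0)=0$. We identify the program with $g=(g_0,\dots,g_m)$. The class of these programs with $Q_i=0$ for all $i>k$ is denoted by $\mathcal Q(n,m,k)$.

Let $\Psi(c,b)$ be the optimal set of (1), and put $\Psi^0(b)=\Psi(0,b)$. Calmness always refers to the origin: a multifunction $\Phi$ with $0\in\Phi(0)$ is *calm* if, for some $\varrho$, one has $\operatorname{dist}(x,\Phi(0))\le\varrho\|t\|$ whenever $x\in\Phi(t)$ and $(t,x)$ is near $0$.

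A system $G(z)\le0$ with continuous $G$ and $G(0)\le 0$ is *calm* if $\beta\mapsto\{z\mid G(z)\le\beta\}$ is calm. Equivalently, for $z$ near $0$, the distance of $z$ to the solution set is at most a constant times the *residual* $\max_j\max\{G_j(z),0\}$. An affine equation counts as two inequalities. We write $\mathbf 1$ for the all-ones vector, $\nabla G$ for the Jacobian, and $M^+$ for the Moore–Penrose inverse of a matrix $M$.

In this setting, [2, Thm. 3.1, Examples 3.1 and 3.2] read as follows.

**Proposition 2.1** *If the system $g_i(x)\le0$, $i=0,\dots,m$, is calm, then $\Psi$ is calm. The converse is false.*

We now specify which systems may replace this one. A *renumbering* consists of a permutation of the variables and a permutation of the constraints that preserves $\{1,\dots,k\}$.

**Definition 2.1** A *test of size $N$* on a class $\mathcal C\subset\mathcal Q(n,m,k)$ assigns to each $g\in\mathcal C$ a mapping $G(\cdot\,;g):\mathbb R^p\to\mathbb R^N$ with convex real-analytic components and $G(0;g)\le0$. The numbers $p$ and $N$ are the same for all $g\in\mathcal C$.

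(a) The test is *sound* if calmness of the system $G(z;g)\le0$ implies calmness of $\Psi$ for each $g\in\mathcal C$. It is *exact* if the converse holds as well.

(b) It has *order at most $d$* if $G(z;g)=\sum_I G_I(z;(g_i)_{i\in I})$, where $I$ runs over the subsets of $\{0,\dots,m\}$ with at most $d$ elements and the $G_I$ are arbitrary mappings.

(c) Let $\mathcal G$ be a group of renumberings that map $\mathcal C$ onto itself. The test is *$\mathcal G$-symmetric* if $\mathcal G$ has a linear representation $R_\pi$ on $\mathbb R^p$ and a representation $\Pi_\pi$ by permutation matrices on $\mathbb R^N$ such that

$$G(R_\pi z;\pi g)=\Pi_\pi G(z;g)\qquad\forall \pi\in\mathcal G,\ g\in\mathcal C,\ z\in\mathbb R^p. \tag{2}$$

It is *fully symmetric* if this holds with $\mathcal C=\mathcal Q(n,m,k)$ and the group of all renumberings.

Proposition 2.1 describes a sound, fully symmetric test of order $1$ and size $m+1$. Any polynomial system whose coefficients are polynomials of degree at most $d$ in the data has order at most $d$. Discontinuous operations, such as discarding an inactive constraint, are also allowed in (b). Calmness of several systems can be required by writing them in separate variables. There is no bound on $p$. Since $\mathcal G$ is finite, we may assume, after a fixed linear change of $z$, that all $R_\pi$ are orthogonal.

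We need one calmness criterion for tests and one for $\Psi$. The first is a variant, for analytic functions, of Li's characterization by the Abadie CQ [8].

Let $G:\mathbb R^p\to\mathbb R^N$ have convex real-analytic components, and put

$$\gamma=G(0)\le0,\qquad A=\nabla G(0),\qquad K=\gamma\gamma'+AA'.$$

By Tucker's theorem [17], a subspace and its orthogonal complement contain nonnegative vectors with a positive sum. So there is a *complementary pair*

$$\mu\in\ker K,\quad s\in\operatorname{range}K,\quad \mu\ge0,\quad s\ge0,\quad\mu+s>0. \tag{3}$$

For any such pair, define $E=\{j\mid\mu_j>0\}$ and

$$D=\operatorname{diag}\mu,\qquad B=DA,\qquad S=\int_{\|z\|_2\le1}\nabla G(z)'D\,\nabla G(z)\,dz. \tag{4}$$

**Lemma 2.1** *The following are equivalent:*

- (i) *the system $G(z)\le0$ is calm;*
- (ii) *$G_j$ vanishes on $W:=\ker B$ for all $j\in E$;*
- (iii) $\operatorname{tr}S=\operatorname{tr}\big((BB')^+BSB'\big)$.

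*They hold, in particular, if some solution satisfies all non-affine inequalities strictly.*

*Proof* Let $Z$ be the solution set and $A_j$ the rows of $A$. By (3), $\gamma_j=0$ for $j\in E$, and $\sum_{j\in E}\mu_jA_j=0$. Convexity gives $A_jz\le G_j(z)$ for $j\in E$. Hence $Z\subset W$, and $G_j=0$ on $Z$ for $j\in E$. Under the last assumption of the lemma, these $G_j$ are therefore linear, and (ii) holds.

Write $s=t_0\gamma-Az^0$ with $t_0\in\mathbb R$. Since $\mu's=0$, we have $z^0\in W$. Also, $A_jz^0<0$ for all $j\notin E$ with $\gamma_j=0$. After scaling $z^0$ down, $G_j(z^0)<0$ for all $j\notin E$.

(i) ⇒ (ii). For $v\in W$ near $z^0$, the residual at $tv$ is $o(t)$ as $t\downarrow0$. Thus $\operatorname{dist}(tv,Z)=o(t)$, and $v\in\operatorname{span}Z$. So the convex set $Z\ni0$ spans $W$ and has interior points relative to $W$. Now (ii) follows by analyticity.

(ii) ⇒ (i). Let $z$ be near $0$ with residual $r$. From $A_jz\le r$ for $j\in E$ and $\sum\mu_jA_j=0$, we get $|A_jz|=O(r)$ for $j\in E$. Hence the projection $v$ of $z$ onto $W$ satisfies $\|z-v\|=O(r)$ and has residual $O(r)$. By (ii) and convexity, $(1-t)v+tz^0\in Z$ for some $t=O(r)$.

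(ii) ⇔ (iii). The matrix $I-B'(BB')^+B$ is the orthogonal projector onto $W$, and $S$ is positive semidefinite. So (iii) says that $\nabla G_j(z)v=0$ for all $j\in E$, $v\in W$ and $\|z\|_2\le1$. This implies (ii) by analyticity. Conversely, (ii) gives

$$0=G_j(tv)\ge G_j(z)+\nabla G_j(z)(tv-z)\qquad\forall t\in\mathbb R,$$

whence $\nabla G_j(z)v=0$. □

The second criterion follows the familiar pattern of a condition imposed on every multiplier (cf. [6]). We include a proof that allows for nonunique solutions. Let $\Lambda$ be the polytope of Lagrange multipliers of $P(0,0)$, and put

$$T(\lambda)=\{i\in\{1,\dots,k\}\mid\lambda_i>0\},\qquad Q_T=Q_0+\sum_{i\in T}Q_i.$$

With $\lambda\in\Lambda$ we associate the system

$$g_i(x)\le0\quad(i=0,\dots,m),\qquad Q_{T(\lambda)}x=0. \tag{5}$$

**Lemma 2.2** *For $g\in\mathcal Q(n,m,k)$, the following are equivalent:*

- (i) *$\Psi$ is calm;*
- (ii) *$\Psi^0$ is calm;*
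- (iii) *(5) is calm for every $\lambda\in\Lambda$;*
- (iv) *(5) is calm for every extreme point $\lambda$ of $\Lambda$.*

*Proof* Let $r(x)$ be the residual of the system $g(x)\le0$, whose solution set is $X=\Psi(0,0)$. For $\lambda\in\Lambda$, put $\lambda_0=1$ and $Q(\lambda)=\sum_{i=0}^m\lambda_iQ_i$. Then $\ker Q(\lambda)=\ker Q_{T(\lambda)}$, and

$$\sum_{i=0}^m\lambda_ig_i(x)=\tfrac12x'Q(\lambda)x\ge0.$$

Consequently,

$$\lambda_i>0\ \Rightarrow\ |g_i(x)|=O(r(x)),\ \text{ and }\ g_i(\hat x)=0,\ Q_i\hat x=0\ \ \forall\hat x\in X. \tag{6}$$

In particular, (5) always has the solution set $X$. The support of any multiplier contains that of an extreme one, so (iii) ⇔ (iv). Clearly (i) ⇒ (ii).

(ii) ⇒ (iii). Let $x\in\ker Q(\lambda)$ be near $0$. Put $b_i=g_i(x)$ if $\lambda_i>0$, and $b_i=\max\{g_i(x),0\}$ otherwise. Then $(x,\lambda)$ is a KKT pair of $P(0,b)$, and $\|b\|=O(r(x))$ by (6). Hence $\operatorname{dist}(x,X)=O(r(x))$. For general $x$, first project onto $\ker Q(\lambda)$, which moves $x$ by $O(\|Q_{T(\lambda)}x\|)$.

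(iii) ⇒ (i). Suppose that $\Psi$ is not calm. Then there is a sequence $(c,b,x)\to0$, whose index we suppress, such that

$$x\in\Psi(c,b),\qquad u:=x-\hat x\ne0,\qquad\|(c,b)\|=o(\|u\|),$$

where $\hat x$ is the projection of $x$ onto $X$. If $\tilde x$ is a Slater point, then $t\tilde x$ is feasible for $P(c,b)$ for some $t=O(\|b\|)$. Comparing objective values gives $r(x)=o(\|u\|)$. By the Slater CQ, multipliers $\tilde\lambda$ of $P(c,b)$ at $x$ exist and are bounded. We may assume $\tilde\lambda\to\lambda\in\Lambda$.

Let $I$ consist of $0$ and all indices at which some element of $\Lambda$ is positive. With $\tilde\lambda_0=1$, stationarity and (6) yield

$$c+\sum_{i\in I}\tilde\lambda_i(a_i+Q_iu)+\sum_{i\notin I}\tilde\lambda_i(a_i+Q_ix)=0. \tag{7}$$

Strict complementarity for the linearization of $P(0,0)$ provides $h$ with $a_i'h=0$ for $i\in I$ and $a_i'h<0$ for the other indices active at $0$. For inactive indices, eventually $\tilde\lambda_i=0$. Multiplying (7) by $h$ gives $\tilde\lambda_i=O(\|u\|)$ for $i\notin I$.

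For $i\in I$, (6) gives $a_i'u=g_i(x)+O(\|u\|^2)=o(\|u\|)$. So there is $\tilde u=u+o(\|u\|)$ with $a_i'\tilde u=0$ for all $i\in I$. If $i\notin I$ and $\tilde\lambda_i>0$, then

$$(a_i+Q_ix)'u\ge g_i(x)-g_i(\hat x)\ge b_i.$$

Multiplying (7) by $\tilde u$, we now obtain $u'Q(\lambda)u=o(\|u\|^2)$. Hence $Q(\lambda)x=Q(\lambda)u=o(\|u\|)$. The residual of (5) at $x$ is therefore $o(\operatorname{dist}(x,X))$, contrary to (iii). □

## 3 A Lower Bound for Symmetric Tests

We now construct programs on which small symmetric tests of low order cannot be exact. Let $\mathbb F_2$ be the field with two elements. For a vector $\psi$ over $\mathbb F_2$, the *weight* $|\psi|$ is its number of ones.

Fix integers $q,w\ge2$ and put $\Omega=\{1,\dots,q\}\times\mathbb F_2$. A *clause* is a set $C\subset\Omega$ with $2\le|C|\le w$, and a *formula* $F$ is a set of clauses. A vector $\sigma\in\mathbb F_2^q$ *satisfies* $F$ if every $C\in F$ contains some $(i,\sigma_i)$. Put $\theta_C=1$ for $C\in F$ and $\theta_C=0$ otherwise. For $x\in\mathbb R^\Omega$, let $x(C)$ be the sum of the components indexed by $C$.

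We associate with $F$ the following program in $(x,y)\in\mathbb R^\Omega\times\mathbb R^q$:

$$\sum_{i=1}^qy_i\to\min\quad\text{s.t.}\quad\begin{cases}x_{i\alpha}^2-y_i\le0,\quad -x_{i\alpha}\le0,&(i,\alpha)\in\Omega,\\ \theta_C\,x(\Omega)-2q\,x(C)\le0,&\text{all clauses } C.\end{cases} \tag{8}$$

Let $\mathcal P(q,w)$ be the class of these programs. Here $n=3q$, $k=2q$, and $m=O(q^w)$ for fixed $w$.

The point $(\mathbf 1,2\cdot\mathbf 1)$ is a Slater point, and the origin is the only optimal solution. All linear constraints are homogeneous and strict at $x=\mathbf 1$, so stationarity in $x$ forces their multipliers to vanish. Hence $\Lambda$ is the cube given by $\lambda_{i0}+\lambda_{i1}=1$, $\lambda\ge0$, with $2^q$ extreme points. The points $(t\mathbf 1,0)$, $t\downarrow0$, show that the system of Proposition 2.1 is not calm for any $F$.

The additive group $\Gamma=\mathbb F_2^q$ acts on $\Omega$ by the swaps $(i,\alpha)\mapsto(i,\alpha+\sigma_i)$. This renumbers the variables $x$ and the constraints of (8), and it maps $\mathcal P(q,w)$ onto itself.

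**Lemma 3.1** *The argmin mapping of (8) is calm if and only if $F$ is unsatisfiable.*

*Proof* Index the extreme multipliers by $\sigma\in\mathbb F_2^q$ so that $\lambda_{i\sigma_i}=0$. The corresponding system (5) has only the solution $0$, where all inequalities are active. It is therefore calm if and only if its linearization has only the solution $0$. The linearization forces $y=0$ and reduces to

$$x\ge0,\qquad x_{i,\sigma_i+1}=0\ \ \forall i,\qquad x(\Omega)\le2q\,x(C)\ \ \forall C\in F.$$

If $\sigma$ satisfies $F$, then the indicator vector of $\{(i,\sigma_i)\mid 1\le i\le q\}$ is a nonzero solution. Otherwise, $x(C)=0$ for some $C\in F$, and so $x=0$. Now apply Lemma 2.2. □

Our formulas will express parity equations $H\sigma=\chi$. The matrix $H$ is chosen relative to a set $\mathcal L$, which will later be determined by the symmetry of the test.

**Lemma 3.2** *For each $\varepsilon\in(0,1)$ there are $\eta,\vartheta>0$ and an integer $w$ such that the following holds for all large $q$, with $\kappa=\lfloor\vartheta q\rfloor$. For every $\mathcal L\subset\mathbb F_2^q$ with at most $2^{(1-\varepsilon)q}$ elements, there is $H\in\mathbb F_2^{\kappa\times q}$ such that:*

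- (a) *the rows of $H$ are distinct and have weights between $2$ and $w$, and all columns have even weight;*
- (b) *each $\tau\in\mathcal L\cap\operatorname{range}H'$ equals $H'\psi$ for some $\psi$ with $|\psi|\le\eta\kappa$;*
- (c) *there is $\omega:\mathcal L\to\{-1,1\}$ with $\omega(\tau+H'\psi)=(-1)^{\psi_1}\omega(\tau)$ whenever $\tau,\ \tau+H'\psi\in\mathcal L$ and $|\psi|\le7\eta\kappa$.*

*Proof* Put $t=\lceil3/\varepsilon\rceil$ and $\eta=1/(28\cdot4^t)$. Choose an even $l$ with $\beta:=(1-2\eta)^l\le2^{-t}$. Then $\beta\le\varepsilon/3$, so $\log_2(1+\beta)\le\varepsilon/2$. Choose $\vartheta>0$ so small that

$$2t\vartheta\le\varepsilon/8,\qquad \xi\log_2\big(3(1+l/\xi)\big)\le\varepsilon/8\quad\forall\xi\in(0,\vartheta].$$

Call $\psi\in\mathbb F_2^\kappa$ *balanced* if $\eta\kappa\le|\psi|\le(1-\eta)\kappa$.

Let $e_1,\dots,e_\kappa$ be the unit vectors of $\mathbb F_2^\kappa$. The first $\kappa$ columns of $H$ are $e_v+e_{v+1}$, with indices modulo $\kappa$. Each of the other $q-\kappa$ columns is a sum of $l$ unit vectors, all drawn independently and uniformly. For $\kappa\ge3$, the rows are distinct and have weight at least $2$, the columns have even weight, and

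$$\ker H'=\{0,\mathbf 1\}. \tag{9}$$

For a random column $h$ and a balanced $\psi$,

$$\mathbb E(-1)^{\psi'h}=(1-2|\psi|/\kappa)^l\in[0,\beta]. \tag{10}$$

We consider three events.

Let $E_0$ be the event that each unit vector is drawn at most $\lceil lq/\kappa\rceil$ times. The vector of counts takes at most $\binom{lq+\kappa}{\kappa}\le(3(1+lq/\kappa))^\kappa$ values. In a most likely value of this multinomial vector, any two counts differ by at most one. Hence

$$\Pr(E_0)\ge2^{-\varepsilon q/8}.$$

Let $E_1$ be the event that $H'\psi\in\mathcal L$ for some balanced $\psi$. By (10),

$$\Pr(E_1)\le2^\kappa\,2^{(1-\varepsilon)q}\Big(\frac{1+\beta}2\Big)^{q-\kappa}\le2^{2\kappa-\varepsilon q/2}.$$

Let $E_2$ be the event that there are $\tau\in\mathcal L$ and $\psi^1,\dots,\psi^t$, all of whose nonempty subsums are balanced, with $\tau+H'\psi^a\in\mathcal L$ for $a=1,\dots,t$. Fix such vectors $\psi^a$. By Fourier inversion on $\mathbb F_2^t$ and (10), the vector $(h'\psi^a)_a$ takes any given value with probability at most $2^{-t}(1+2^t\beta)\le2^{1-t}$. Summing over the $\psi^a$ and over $t+1$ elements of $\mathcal L$, we get

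$$\Pr(E_2)\le2^{t\kappa}\,2^{(1-\varepsilon)(t+1)q}\,2^{(1-t)(q-\kappa)}\le2^{2t\kappa-q}.$$

Thus $\Pr(E_1)+\Pr(E_2)\le2\cdot2^{-3\varepsilon q/8}<\Pr(E_0)$ for large $q$. Fix an outcome in $E_0\setminus(E_1\cup E_2)$. Then (a) holds with $w=2+\lceil2l/\vartheta\rceil$. If $H'\psi\in\mathcal L$, then $\psi$ is not balanced, and either $\psi$ or $\psi+\mathbf 1$ serves for (b).

To prove (c), put $\Delta=7\eta\kappa=\kappa/4^{t+1}$. Form a graph on $\mathcal L$ in which $\tau$ and $\tau+H'\psi$ are joined by an edge labelled $\psi$ whenever $|\psi|\le\Delta$. By (9), the labels along a closed walk sum to $0$ or $\mathbf 1$.

Suppose that they sum to $\mathbf 1$. The weights of the partial sums then pass from $0$ to $\kappa$ in steps of size at most $\Delta$. So there are partial sums $\psi^1,\dots,\psi^t$ with

$$4^a\Delta\le|\psi^a|\le(4^a+1)\Delta.$$

They satisfy $\sum_{b\le a}|\psi^b|\le2\cdot4^a\Delta$. A subsum with largest index $a$ therefore has weight at least $4^a\Delta-2\cdot4^{a-1}\Delta\ge2\Delta$ and at most $\kappa/2$, so it is balanced. If $\tau$ is the starting point of the walk, then all $\tau+H'\psi^a$ lie in $\mathcal L$. This is the excluded event $E_2$.

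Hence the labels along every closed walk sum to $0$. Fix a vertex in each component, and put $\omega(\tau)=(-1)^{\psi_1}$, where $\psi$ is the sum of the labels along any walk from that vertex to $\tau$. This is well defined and gives (c). □

For a $\Gamma$-symmetric test, the matrices $\Pi_\sigma$ are commuting symmetric involutions. So $\mathbb R^N$ is the orthogonal sum of the spaces

$$V_\tau=\{v\in\mathbb R^N\mid\Pi_\sigma v=(-1)^{\tau'\sigma}v\ \ \forall\sigma\in\Gamma\},\qquad\tau\in\mathbb F_2^q.$$

We call $\{\tau\mid V_\tau\ne\{0\}\}$ the *spectrum* of the test. It has at most $N$ elements. We say that a test *separates* two programs if exactly one of the two assigned systems is calm.

**Lemma 3.3** *In the situation of Lemma 3.2, there are $g^+,g^-\in\mathcal P(q,w)$, differing in at most $2^w$ linear constraints, such that $\Psi$ is calm for $g^+$ and not calm for $g^-$. They are not separated by any $\Gamma$-symmetric test on $\mathcal P(q,w)$ that has order at most $\eta\kappa$ and spectrum contained in $\mathcal L$.*

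*Proof* *Step 1: the programs.* Let $J_v$ be the support of row $v$ of $H$. For $\chi\in\mathbb F_2^\kappa$, let $F_\chi$ consist of the clauses

$$\{(i,\alpha_i+1)\mid i\in J_v\},\qquad v=1,\dots,\kappa,\quad\alpha\in\mathbb F_2^{J_v},\quad\sum_{i\in J_v}\alpha_i\ne\chi_v.$$

Then $\sigma$ satisfies $F_\chi$ if and only if $H\sigma=\chi$. Let $g^\chi$ be the program (8) for $F_\chi$, and put $g^+=g^{e_1}$, $g^-=g^0$. The system $H\sigma=0$ is solvable, whereas $H\sigma=e_1$ is not, because $\mathbf 1'H=0$. By Lemma 3.1, the first assertion follows.

Since the $J_v$ are distinct, each problem function of $g^\chi$ depends on at most one coordinate of $\chi$. Moreover,

$$\sigma g^\chi=g^{\chi+H\sigma}\qquad\forall\sigma\in\Gamma. \tag{11}$$

*Step 2: an orthogonal change of basis.* Fix a test as in the statement. Since $\mathbf 1\in V_0$, we have $0\in\mathcal L$, and we may assume $\omega(0)=1$. Let $U$ act on $V_\tau$ as multiplication by $\omega(\tau)$. Then $U=U'=U^{-1}$ and $U\mathbf 1=\mathbf 1$.

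Every scalar-, vector- or matrix-valued function on $\mathbb F_2^\kappa$ has a unique expansion

$$\Phi(\chi)=\sum_\psi(-1)^{\psi'\chi}\Phi_\psi.$$

Its *degree* is the largest $|\psi|$ with $\Phi_\psi\ne0$. The degree of a product is at most the sum of the degrees. Call $\Phi:\mathbb F_2^\kappa\to\mathbb R^{N\times N}$ *equivariant* if $\Phi(\chi+H\sigma)=\Pi_\sigma\Phi(\chi)\Pi_\sigma$ for all $\chi,\sigma$. We claim that

$$\Phi\text{ equivariant of degree at most }7\eta\kappa\quad\Rightarrow\quad\Phi(0)=U\Phi(e_1)U. \tag{12}$$

Indeed, comparing coefficients gives $\Pi_\sigma\Phi_\psi\Pi_\sigma=(-1)^{\psi'H\sigma}\Phi_\psi$. So $\Phi_\psi$ maps $V_\tau$ into $V_{\tau+H'\psi}$. If it is nonzero on $V_\tau$, then both indices lie in $\mathcal L$. Lemma 3.2(c) therefore yields $U\Phi_\psi U=(-1)^{\psi_1}\Phi_\psi$, and (12) follows.

*Step 3: transport of a complementary pair.* Let $\gamma(\chi)$, $A(\chi)$, $K(\chi)$ be the quantities of Sect. 2 for $G(\cdot\,;g^\chi)$. By Step 1 and the bound on the order, $\chi\mapsto G(z;g^\chi)$ has degree at most $\eta\kappa$ for each $z$. Its higher coefficients vanish identically in $z$, so $\chi\mapsto\nabla G(z;g^\chi)$ obeys the same bound. From (2) and (11),

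$$\gamma(\chi+H\sigma)=\Pi_\sigma\gamma(\chi),\qquad\nabla G(R_\sigma z;g^{\chi+H\sigma})=\Pi_\sigma\nabla G(z;g^\chi)R_\sigma'. \tag{13}$$

Thus $K$ is equivariant of degree at most $2\eta\kappa$, and $K(0)=UK(e_1)U$.

Take a complementary pair $(\mu,s)$ for $K(e_1)$. For $\sigma\in\ker H$, the permutation matrix $\Pi_\sigma$ commutes with $K(e_1)$. The conditions (3) are convex, so after averaging we may assume that these $\Pi_\sigma$ fix $\mu$ and $s$. Then the component $\mu^\tau$ of $\mu$ in $V_\tau$ vanishes unless

$$\tau\in\mathcal L\cap(\ker H)^\perp=\mathcal L\cap\operatorname{range}H'.$$

For such $\tau$, choose $\psi^\tau$ by Lemma 3.2(b), and define

$$\mu(\chi)=\sum_\tau(-1)^{(\chi+e_1)'\psi^\tau}\mu^\tau.$$

Then $\mu(e_1)=\mu$ and $\mu(\chi+H\sigma)=\Pi_\sigma\mu(\chi)$. Hence $D(\chi)=\operatorname{diag}\mu(\chi)$ is equivariant of degree at most $\eta\kappa$. Define $s(\chi)$ in the same way. By (12),

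$$\operatorname{diag}\mu(0)=U(\operatorname{diag}\mu)U,\qquad\operatorname{diag}s(0)=U(\operatorname{diag}s)U.$$

These two diagonal matrices are positive semidefinite, and their sum is positive definite. Applying them to $\mathbf 1$ gives $\mu(0)=U\mu$ and $s(0)=Us$. Consequently, $(\mu(0),s(0))$ is a complementary pair for $K(0)$.

*Step 4: transport of calmness.* For all $\chi$, define $B(\chi)$ and $S(\chi)$ by (4), using $D(\chi)$. By (13) and the orthogonality of $R_\sigma$,

$$B(\chi+H\sigma)=\Pi_\sigma B(\chi)R_\sigma',\qquad S(\chi+H\sigma)=R_\sigma S(\chi)R_\sigma'.$$

So the $N\times N$ matrix functions $(\operatorname{tr}S)I$, $BB'$ and $BSB'$ are equivariant. Their degrees are at most $3\eta\kappa$, $4\eta\kappa$ and $7\eta\kappa$, respectively, so (12) applies to each of them. Conjugation by $U$ preserves traces and commutes with taking the Moore–Penrose inverse. Therefore each side of the equation in Lemma 2.1(iii) has the same value at $\chi=0$ as at $\chi=e_1$. By that lemma, the test does not separate $g^+$ and $g^-$. □

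We arrive at the main result.

**Theorem 3.1** *For each $\varepsilon\in(0,1)$ there are an integer $w$ and $\delta>0$ such that the following holds for all large $q$. Consider any $\Gamma$-symmetric test on $\mathcal P(q,w)$ of order at most $\delta q$ and size*

$$N\le2^{(1-\varepsilon)q}.$$

*Then there are $g^+,g^-\in\mathcal P(q,w)$, differing in at most $2^w$ linear constraints, such that*

- (i) *$\Psi$ is calm for $g^+$;*
- (ii) *neither $\Psi$ nor $\Psi^0$ is calm for $g^-$;*
- (iii) *the test does not separate $g^+$ and $g^-$.*

*In particular, the test is not exact. If it is sound, then it assigns a non-calm system to $g^+$.*

*Proof* Put $\delta=\eta\vartheta/2$, so that $\delta q\le\eta\kappa$ for large $q$. Apply Lemma 3.3 with $\mathcal L$ equal to the spectrum of the test. The statement on $\Psi^0$ follows from Lemma 2.2. □

Thus every sound test covered by the theorem has a counterexample to its converse, just as $L$ has. The next two examples explain the assumptions.

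*Example 3.1* Some bound on the order is necessary. Assign to $g$ the inequality $z\le0$ if $\Psi$ is calm, and $z^2\le0$ otherwise. This is an exact, fully symmetric test of size $1$. □

*Example 3.2* A superpolynomial lower bound without symmetry would imply $\mathrm{NP}\not\subset\mathrm{P/poly}$. To see this, we use the standard simulation of circuits by linear inequalities (cf. [11]). Suppose that a circuit with $M$ inputs and NAND gates in total decides from $(\theta_C)$ whether $F$ is satisfiable. Take a variable $z_0\ge0$ and impose $z_C=\theta_Cz_0$ at the inputs. For a gate $j$ with inputs $a,b$, impose

$$z_0-z_a\le z_j,\qquad z_0-z_b\le z_j,\qquad z_j\le z_0,\qquad z_j\le2z_0-z_a-z_b.$$

The solutions form the ray on which each variable is $z_0$ times its Boolean value. Now add $z_{\rm out}^2\le0$ for the output gate. If the output is $0$, the system is calm by Hoffman's error bound [18]. If it is $1$, the only solution is $0$ and the residual along the ray is $z_0^2$, so the system is not calm. By Lemma 3.1, this is an exact test on $\mathcal P(q,w)$ of order $1$ and size at most $4M+2$. □

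## 4 Sharpness and Other Classes of Tests

We first show that the exponent in Theorem 3.1 cannot be improved. Then we vary the requirements on the test: (i) we ask for full symmetry, (ii) we replace symmetry and low order by efficient computability.

### 4.1 Exact Tests of Order One

Lemma 2.2 does not yet give a test of low order, since the multipliers depend on all data. We therefore use one block of inequalities for each conceivable support. The block is automatically calm if that support does not occur.

**Theorem 4.1** *Let $\mathcal G$ be a group of renumberings that map $\mathcal C\subset\mathcal Q(n,m,k)$ onto itself. Let $\mathcal T$ be a $\mathcal G$-invariant family of subsets of $\{1,\dots,k\}$ that contains $T(\lambda)$ for every extreme multiplier of every program in $\mathcal C$. Then there is an exact $\mathcal G$-symmetric test on $\mathcal C$ of order $1$ and size at most $2(n+m+1)|\mathcal T|$, with convex quadratic functions.*

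*Proof* Put $\ell_i(h)=g_i(0)+a_i'h$ and $\ell_T=\ell_0+\sum_{i\in T}\ell_i$. For each $T\in\mathcal T$, take new variables $(x,h)\in\mathbb R^{2n}$ and the block

$$\begin{aligned}\ell_i(h)&\le0,&&i\in\{0\}\cup T\cup\{k+1,\dots,m\},\\ g_i(x)+\ell_T(h)&\le0,&&i=0,\dots,m,\\ Q_Tx&=0.\end{aligned} \tag{14}$$

The whole system is solved by $0$, is linear in the data and has the stated size. A renumbering permutes its blocks, variables and inequalities. It is calm if and only if each block is calm.

Let $Y\ni0$ be the polyhedron defined by the first line of (14), so that $\ell_T\le0$ on $Y$. By linear programming duality, $\ell_T=0$ on $Y$ if and only if some nonnegative combination of the $\ell_i$ in that line vanishes identically and has positive coefficients on $\{0\}\cup T$. After normalization, this says that $T=T(\lambda)$ for some $\lambda\in\Lambda$.

If $T$ is not of this form, then $\ell_T(h)<0$ for some $h\in Y$. The solution $(0,h)$ satisfies the second line of (14) strictly, so the block is calm by Lemma 2.1.

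If $T=T(\lambda)$, then the block has the solution set $\Psi(0,0)\times Y$. Its calmness implies that of (5), by setting $h=0$. Conversely, by Hoffman's error bound, $\operatorname{dist}(h,Y)$ and hence $|\ell_T(h)|$ are at most a constant times the residual of (14). So calmness of (5) implies that of the block.

Exactness now follows from Lemma 2.2. □

For $\mathcal P(q,w)$, take the $2^q$ sets that contain exactly one quadratic constraint from each pair. This gives an exact $\Gamma$-symmetric test of order $1$ and size $O(q^w2^q)$, which matches the exponent in Theorem 3.1. For $\mathcal Q(n,m,k)$, the family of all subsets gives an exact, fully symmetric test of order $1$ and size at most $2^{k+1}(n+m+1)$.

### 4.2 Fully Symmetric Tests

In terms of $k=2q$, Theorem 3.1 gives the growth rate $\sqrt2$ per quadratic constraint. Full symmetry raises this rate, and one pair of programs then works for all tests. We use the following consequence of [19, Thm. 5.2B].

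**Proposition 4.1** *Let $k>8$ and $1\le r\le k/4$. A subgroup of index less than $\binom kr$ in the symmetric group on $k$ points contains all even permutations that fix pointwise a certain set of fewer than $r$ points.*

**Theorem 4.2** *Let $1<\rho<4\cdot3^{-3/4}=1.7547\ldots$. Then there are an integer $w$ and $\delta>0$ such that, for all large $q$, the class $\mathcal P(q,w)\subset\mathcal Q(n,m,k)$, $k=2q$, contains programs $g^+,g^-$ with the following properties. The mapping $\Psi$ is calm for $g^+$ and not calm for $g^-$, and no fully symmetric test on $\mathcal Q(n,m,k)$ of order at most $\delta q$ and size $N\le\rho^k$ separates them.*

*Proof* The function $\xi^{-\xi}(1-\xi)^{\xi-1}$ has the value $4\cdot3^{-3/4}$ at $\xi=1/4$. Choose $\xi\in(0,1/4)$ at which it exceeds $\rho$, and put $r=\lfloor\xi k\rfloor$. By Stirling's formula, $\binom kr>\rho^k$ for large $k$.

Let $\mathcal L$ consist of the $\tau\in\mathbb F_2^q$ that are constant outside a set of fewer than $r$ indices. Since $2\xi<1/2$, there is $\varepsilon\in(0,1)$ such that, for large $q$, the set $\mathcal L$ has at most

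$$2\sum_{j\le2\xi q}\binom qj\le2^{(1-\varepsilon)q}$$

elements. Take $w$, $g^+$, $g^-$ from Lemmas 3.2 and 3.3, and $\delta=\eta\vartheta/2$. It suffices to show that every test in question, restricted to $\mathcal P(q,w)$, has its spectrum in $\mathcal L$.

Each permutation of $\Omega$ defines a renumbering. It permutes the variables $x$ and the positions of the three types of constraints in (8), and it fixes $y$. This group of renumberings acts on $\mathcal Q(n,m,k)$ and contains $\Gamma$. Through $\Pi$, it acts on the $N$ inequalities of the test.

Let $v\in V_\tau$ with $v_j\ne0$. The stabilizer of $j$ has index at most $N<\binom kr$. By Proposition 4.1, it contains all even permutations that fix certain points of $\Omega$, fewer than $r$ in number. Let $J$ be the set of first coordinates of these points. Since $\sigma\in\Gamma$ is a product of $|\sigma|$ transpositions, every $\sigma$ of even weight that vanishes on $J$ fixes $j$. For such $\sigma$, the equation $\Pi_\sigma v=(-1)^{\tau'\sigma}v$ gives $\tau'\sigma=0$. Hence $\tau$ is constant outside $J$, and $\tau\in\mathcal L$. □

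### 4.3 Systems Computable in Polynomial Time

A construction may violate our assumptions, for instance by first computing a particular multiplier. For quadratic systems, a conditional bound remains.

**Proposition 4.2** *For programs (1) with rational data, deciding calmness of $\Psi$ is coNP-complete. Calmness of a convex quadratic system with rational data is decidable in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm assigns to each such program a convex quadratic system that is calm exactly when $\Psi$ is calm.*

*Proof* A pair (3) can be found by linear programming, after replacing $\mu+s>0$ by $\mu+s\ge\mathbf 1$. Condition (ii) of Lemma 2.1 then says that the Hessians of the $G_j$, $j\in E$, vanish on $\ker B$. This can be checked by Gaussian elimination.

By the proof of Theorem 4.1, $\Psi$ is not calm if and only if the block (14) is not calm for some $T$. Such a set $T$ is thus a certificate that can be checked in polynomial time. Finally, Lemma 3.1 with $w=3$ reduces unsatisfiability of formulas with three literals per clause to calmness of $\Psi$. □

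## 5 Conclusions

We have asked whether the sufficient condition of Klatte and Kummer can be turned into a characterization by choosing another convex inequality system. For convex quadratic programs with a Slater point this is possible, but symmetric analytic tests of low order have to be exponentially large. On the classes (8), whose programs have $2^q$ extreme multipliers, more than $2^{(1-\varepsilon)q}$ inequalities are necessary for suitable $w=w(\varepsilon)$ and large $q$, and $O(q^w2^q)$ suffice. A superpolynomial bound without symmetry would imply a circuit lower bound for NP. For fully symmetric tests of low order, the growth rate per quadratic constraint lies between $4\cdot3^{-3/4}$ and $2$; we have not determined its exact value.
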